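# The Exact Worst-Case Efficiency of Rawlsian Justice in Hooker's Model with Power Productivity and Concave Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker's model of distributive justice invests a resource in recipients of unequal productivity and shares their output in proportion to the utility of each investment. We ask what fraction of the maximum total utility survives when investments follow the Rawlsian lexmax criterion. For productivity functions $c_ix^p$ with $0<p\le1$, we find the exact worst case over all population sizes, all coefficients $c_i\ge0$, and all common utility functions that are concave, nondecreasing and zero at zero. It is $(p/(1+p))^p$ when $p\le1/2$. When $1/2<p<1$ it is strictly less than this expression and is given by a maximization in one variable. It tends to $1/4$ as $p\to1$, although it equals $1/2$ at $p=1$. The constant $1/4$ is also the best possible guarantee for general nonnegative, nondecreasing, concave productivity functions. No guarantee independent of population size exists for the convex utility functions $x^q$ with $q>1$. The main tool is an optimality condition that bounds the variance of marginal productivity.

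## 1 Introduction

A standard objection to the difference principle of Rawls [1971] is that it may be very expensive. A society that attends only to its least advantaged members may forgo a large gain for others in order to secure a small gain for them. The force of this objection depends on how much can actually be lost.

Hooker [2010] provides a model in which the question is precise. A fixed budget is divided among recipients who differ in productivity. Their output is pooled, and each enjoys a share proportional to the utility of his or her allotment. A utilitarian distribution maximizes the pool. A Rawlsian distribution is a lexicographic maximum (lexmax) of the amounts enjoyed. Hooker derives necessary conditions for the Rawlsian distribution to be completely egalitarian. He also calculates the *efficiency* of complete equality, meaning the ratio of its total utility to the maximum. With $n$ recipients and productivity functions $c_ix^p$, this ratio can be as small as $n^{-p}$. The efficiency of the Rawlsian distribution itself is left undetermined.

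We find its exact worst case for every exponent $0<p\le1$, when the common utility function may be any concave, nondecreasing function that vanishes at zero. The difficulty is that the Rawlsian problem is nonconvex. Concave utility lets the least advantaged enlarge their share of the pool by concentrating other people's resources in a few hands. For $p>1/2$ this effect governs the worst case, and our proof must compare distributions that are far apart.

The closest general results concern the price of fairness. Bertsimas et al. [2011] show that max-min fairness retains at least a fraction $4n/(n+1)^2$ of the maximum utility when the utility set is compact and convex and all players have the same maximum achievable utility. This is tight, and Cao et al. [2023] obtain tight bounds for unequal maxima. These guarantees vanish as $n$ grows. Breugem and Van Wassenhove [2022] bound the loss from promising each player a minimum percentage of total utility, again for convex utility sets. Caragiannis et al. [2012] and Nicosia et al. [2017] treat fair division and discrete allocation. Other work builds a compromise between equity and efficiency into the objective [Hooker and Williams, 2012]. None of these papers studies Hooker's sharing rule, and we know of no earlier efficiency bound for his lexmax model. We borrow from the economics of misallocation the idea of measuring lost output by the dispersion of marginal products [e.g. Hsieh and Klenow, 2009].

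## 2 Overview of the Results

Let $E(p)$ be the infimum of the efficiency of a Rawlsian distribution when the productivity functions are $c_ix^p$. The infimum ranges over all $n$, all coefficients, and all concave utility functions allowed in Section 3. For $p<1$ we write

$$r=\frac1{1-p},\qquad k=r-1=\frac p{1-p}.$$

Our main result is

$$E(p)=\begin{cases}\left(\dfrac p{1+p}\right)^p & \text{if } 0<p\le\frac12 \text{ or } p=1,\\[3mm] \left(\dfrac{a_p}{1+a_p}\right)^{1-p} & \text{if } \frac12<p<1,\end{cases}\qquad\text{where } a_p=\sup_{0<\theta<1}\frac{\theta^r(1-\theta)^k}{1-\theta^r}. \tag{1}$$

The two expressions agree at $p=1/2$. The table gives rounded values, along with the worst case when utility is required to be linear.

| $p$ | $1/4$ | $1/2$ | $2/3$ | $3/4$ | $p\uparrow1$ | $1$ |
|---|---|---|---|---|---|---|
| Concave utility, $E(p)$ | 0.669 | 0.577 | 0.355 | 0.312 | 0.250 | 0.500 |
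| Linear utility | 0.669 | 0.577 | 0.543 | 0.530 | 0.500 | 0.500 |

Every value in (1) is approached by examples that use only Hooker's utility functions $x^q$ with $q\le1$. When $p\le1/2$ we also find the worst case for each such $q$ separately. It is $(p/(p+q))^p$.

Section 3 states the model and proves the universal bound $1/4$. Section 4 bounds the variance of marginal productivity, which settles the case $p\le1/2$ in Section 5. Section 6 converts this local condition into a global tradeoff between equity and output for $p>1/2$. Section 7 constructs societies showing that the resulting bound cannot be improved. Section 8 treats linear and convex functions.

## 3 Rawlsian Model

There are $n\ge2$ recipients, and a distribution is a point of $\Delta=\{x\ge0:\sum_ix_i=1\}$. We make the following assumptions.

- The productivity functions $u_i$ are continuous, nonnegative, nondecreasing and concave on $[0,1]$, and are not all zero.
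- The common utility function $v$ is continuous and nondecreasing on $[0,1]$, with $v(0)=0$ and $v(\alpha)>0$ for $\alpha>0$. It is concave, except in Theorem 6.

Let $U(x)=\sum_iu_i(x_i)$, $V(x)=\sum_iv(x_i)$ and $U_*=\max_\Delta U$. The efficiency of $x$ is $U(x)/U_*$. Recipient $i$ enjoys

$$y_i=\frac{v(x_i)}{V(x)}\,U(x).$$

A *Rawlsian* distribution maximizes the smallest $y_i$, then the second smallest, and so on. One exists by compactness.

It is convenient to define the *equity ratio*

$$\rho(x)=\frac{n\,v(\min_ix_i)}{V(x)}\in[0,1],$$

which compares the smallest share of the pool with the average share. Then $n\min_iy_i=\rho(x)U(x)$. We call $x$ *maximin* if it maximizes $\rho U$ on $\Delta$. Equal division gives $\rho U>0$, so every component of a maximin distribution is positive.

Every Rawlsian distribution is maximin. Our lower bounds hold for all maximin distributions, and in our examples all maximin distributions have low efficiency. The results therefore do not depend on how ties are broken.

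A standard averaging argument gives a first bound.

**Theorem 1** *Every maximin distribution has efficiency at least $1/4$.*

*Proof.* Let $z$ be the midpoint of equal division and a utilitarian distribution. Concavity and nonnegativity give $U(z)\ge U_*/2$. Also $V(z)\le nv(1/n)$ and $v(\min_iz_i)\ge v(1/(2n))\ge v(1/n)/2$, so $\rho(z)\ge1/2$. A maximin $x$ therefore satisfies $U(x)\ge\rho(x)U(x)\ge\rho(z)U(z)\ge U_*/4$. ∎

This argument discards the factor $\rho(x)$ and may seem wasteful. We will find that its constant is nonetheless the best possible.

Now suppose $u_i(\alpha)=c_i\alpha^p$ with $0<p<1$. By Hölder's inequality, a set $S$ of recipients with total allotment at most $Y$ produces

$$\sum_{i\in S}c_ix_i^p\le\Big(\sum_{i\in S}c_i^r\Big)^{1/r}Y^p. \tag{2}$$

The bound is attained by dividing $Y$ in proportion to $c_i^r$, so $U_*^r=\sum_ic_i^r$, as in Hooker [2010]. For a positive distribution $x$, define the normalized marginal productivities $h_i=c_ix_i^{p-1}/U(x)$. They form the gradient of $(1/p)\log U$ and satisfy

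$$\sum_ix_ih_i=1,\qquad \sum_ix_ih_i^r=\left(\frac{U_*}{U(x)}\right)^r. \tag{3}$$

Thus efficiency is determined by the $r$th moment of marginal productivity.

## 4 Dispersion of Marginal Productivity

An interior utilitarian optimum equalizes marginal productivities. The next lemma limits how far they can spread when the objective also gives weight to the equity ratio. It does not require $v$ to be differentiable. Step (7) of the proof is in the spirit of the variance inequality of Bhatia and Davis [2000].

**Lemma 1** *Let $x\in\Delta$ be positive and let $\beta>0$. Let $\Phi$ be differentiable at $x$, with gradient $h\ge0$ satisfying $\sum_ix_ih_i=1$. If $x$ is a local maximum of $\Phi+\beta\log\rho$ on $\Delta$, then*

$$\sum_ix_ih_i^2\le1+\beta.$$

*If $v(\alpha)=\alpha^q$ with $0<q\le1$, the bound improves to $1+\beta q$.*

*Proof.* Suppose first that $x$ is equal division. Let $z=(1-t)x+te^i$, where $e^i$ is the $i$th unit vector and $0<t<1$. Then $V(z)\le V(x)$ by concavity, so $\rho(z)\ge1-t$. For power utility, $\rho(z)\ge(1-t)^q$. Letting $t\to0$, local optimality gives $h_i\le1+\beta$, or $h_i\le1+\beta q$ respectively. Multiplying by $x_ih_i$ and summing proves the claim.

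Otherwise let $m=\min_ix_i$ and $F=\{i:x_i=m\}$, and abbreviate $V=V(x)$ and $\rho=\rho(x)$. Let $g_+\le g_-$ be the right and left derivatives of $v$ at $m$. For $i\notin F$ let $g_i$ be the right derivative at $x_i$, so that $0\le g_i\le g_+$.

For each $i\notin F$, replace the term $v(z_i)$ of $V(z)$ by its upper bound $v(x_i)+g_i(z_i-x_i)$. This can only lower the objective and does not change it at $x$. Hence $x$ remains a local maximum. Transfers between recipients outside $F$ now show that, for some $\lambda$,

$$h_i=\lambda+\beta g_i/V\quad\text{for all } i\notin F. \tag{4}$$

A transfer from outside $F$ to a single $i\in F$ does not lower the smallest allotment. It follows that $h_i\le\lambda+\beta g_+/V$ for $i\in F$.

Next raise or lower all allotments in $F$ by the same amount, balancing the budget outside $F$. This shows that

$$\sum_{i\in F}(h_i-\lambda)+\beta g\left(\frac1{v(m)}-\frac{|F|}V\right)$$

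is nonpositive at $g=g_+$ and nonnegative at $g=g_-$. Fix $g\in[g_+,g_-]$ at which it vanishes. Put $g_i=g$ for $i\in F$, and let $H=\lambda+\beta g/V$. Then

$$0\le h_i\le H\ \text{ for all } i,\qquad \sum_{i\in F}(H-h_i)=\frac{\beta g}{v(m)}. \tag{5}$$

Let $\eta=mg/v(m)$, which lies in $[0,1]$ by concavity, and let $D=\sum_{i\notin F}x_i(H-h_i)\ge0$. By (5),

$$H-1=\sum_ix_i(H-h_i)=\beta\eta+D. \tag{6}$$

Since $h_i\ge0$ on $F$ and $h_i\ge\lambda$ outside $F$,

$$\sum_ix_ih_i^2=H-\sum_ix_ih_i(H-h_i)\le H-\lambda D=1+\beta\eta+(1-\lambda)D. \tag{7}$$

Substituting (4) and (5) into $\sum_ix_ih_i=1$ gives

$$1-\lambda=\beta\Big(\frac1V\sum_ix_ig_i-\eta\Big). \tag{8}$$

For power utility both terms in the parentheses equal $q$. Then $\lambda=1$, and (7) is the desired bound.

For general $v$ we are done if $\lambda\ge1$, so assume $\lambda<1$. Concavity and $g_i\le g$ imply

$$x_ig_i\le v(x_i)-v(m)+mg_i\le v(x_i)-(1-\eta)v(m).$$

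Summing and using (8), we get $1-\lambda\le\beta(1-\eta)(1-\rho)$.

By (5) we have $\beta g/v(m)\le nH$, which can be written $H-\lambda\le\rho H$. Since $D\le H$ by (6),

$$(1-\rho)D\le(1-\rho)H\le\lambda<1.$$

Thus $(1-\lambda)D\le\beta(1-\eta)$, and (7) completes the proof. ∎

**Corollary 1** *Let $x$ be maximin, and suppose the $u_i$ are differentiable on $(0,1)$ with $\mu=\sum_ix_iu_i'(x_i)>0$. Let $\varepsilon=\mu/U(x)$ be the elasticity of total output. Then*

$$\sum_ix_i\left(\frac{u_i'(x_i)}\mu-1\right)^2\le\frac1\varepsilon.$$

*Proof.* Apply Lemma 1 with $\Phi=(1/\varepsilon)\log U$ and $\beta=1/\varepsilon$. ∎

For power productivity $\varepsilon=p$. However diverse the recipients are, the resource-weighted coefficient of variation of their marginal productivities is then at most $1/\sqrt p$.

## 5 Efficiency under Rapidly Decreasing Returns

From now on $u_i(\alpha)=c_i\alpha^p$. When $p\le1/2$ we have $r\le2$, so Lemma 1 controls the moment in (3).

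The matching example is a two-class society in which a fraction $s$ of the recipients have $c_i=1$ and the rest have $c_i=0$. Hooker's necessary condition for equality requires $s\ge p/(p+q)$ in this society. We need a sufficient condition.

**Lemma 2** *Let $v(\alpha)=\alpha^q$ with $0<q\le1$, and let $0<p\le\max\{q,1/2\}$. If $s>p/(p+q)$, equal division is the only maximin distribution of the two-class society. Its efficiency is $s^p$.*

*Proof.* Equal division produces $sn^{1-p}$ and $U_*=(sn)^{1-p}$, which gives the efficiency.

Let $x$ be positive and unequal, and put $t_i=x_i/\min_jx_j\ge1$. Write a bar for the average over all recipients and $\langle\cdot\rangle$ for the average over productive recipients. With $M=\langle t^p\rangle^{1/p}$, the ratio of $\rho(x)U(x)$ to its value at equal division is

$$\frac{M^p}{(\bar t\,)^p\;\overline{t^q}}. \tag{9}$$

We must show that this is less than 1. That is clear if $t_i=1$ for all productive recipients, so assume $M>1$.

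If $p\le q$, the weighted arithmetic-geometric mean inequality and the power mean inequality give

$$\bar t\ge1-s+s\langle t\rangle\ge\langle t\rangle^s\ge M^s.$$

Similarly $\overline{t^q}\ge M^{qs}$. The denominator of (9) is therefore at least $M^{(p+q)s}>M^p$.

If $q<p\le1/2$, then $s>1/2$. For $t\ge1$ we have

$$\frac t{1-s+st}=1+\frac{(1-s)(t-1)}{1-s+st}\le1+(1-s)\frac{2(t-1)}{t+1}\le1+(1-s)\log t.$$

Let $L=\langle\log t\rangle>0$. By the power mean and Cauchy–Schwarz inequalities,

$$M\le\langle\sqrt t\,\rangle^2\le\langle1-s+st\rangle\Big\langle\frac t{1-s+st}\Big\rangle\le\bar t\,\exp\big((1-s)L\big).$$

Since $p(1-s)<qs$ and $\exp(qsL)\le\overline{t^q}$ by Jensen's inequality, (9) is again less than 1. ∎

**Theorem 2** *If $0<p\le1/2$, then $E(p)=(p/(1+p))^p$. For such $p$ and a fixed utility function $\alpha^q$ with $0<q\le1$, the infimum of Rawlsian efficiency over all $n$ and $c$ is $(p/(p+q))^p$.*

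*Proof.* Let $x$ be maximin, and apply Lemma 1 with $\Phi=(1/p)\log U$ and $\beta=1/p$. The weights $x_ih_i$ sum to 1 and $k\le1$. Hence (3) and Jensen's inequality give

$$\left(\frac{U_*}{U(x)}\right)^r=\sum_i(x_ih_i)h_i^k\le\Big(\sum_ix_ih_i^2\Big)^k\le\Big(1+\frac1p\Big)^k.$$

For power utility the last expression can be replaced by $(1+q/p)^k$. The lower bounds follow because $k/r=p$.

For sharpness, let $s$ decrease to $p/(p+q)$ through rational values in Lemma 2. The choice $q=1$ gives the value of $E(p)$. ∎

For example, square-root productivity and utility $\alpha^q$ guarantee efficiency $1/\sqrt{1+2q}$. Hooker observes that a stronger interest in wealth, meaning a larger $q$, favors equality. Theorem 2 says exactly how much this can cost when returns decrease rapidly.

## 6 Efficiency under Slowly Decreasing Returns

When $p>1/2$, the second moment no longer controls (3). We proceed in two steps. First we use Lemma 1 to obtain a global statement about square-root productivity with arbitrary coefficients. Then we choose those coefficients so as to transfer the statement to the exponent $p$.

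Below, $\sqrt x$ is the vector with components $\sqrt{x_i}$, and $\|\cdot\|$ is the Euclidean norm.

**Lemma 3** *Let $x\in\Delta$ be positive, let $0<\theta<1$, and let $b\ge0$ be a nonzero vector. There is a $z\in\Delta$ with $\rho(z)\ge\theta\rho(x)$ and*

$$(b\cdot\sqrt z)^2\ge\theta\,(b\cdot\sqrt x)^2+(1-\theta)\|b\|^2.$$

*Proof.* We may assume $\|b\|=1$. Put $Q(z)=(b\cdot\sqrt z)^2$ and $\Lambda=1-Q$, which is nonnegative on $\Delta$. The set $K=\{z\in\Delta:\rho(z)\ge\theta\rho(x)\}$ is compact, contains $x$, and consists of positive vectors. We must show that $\min_K\Lambda\le\theta\Lambda(x)$, and so may assume $\Lambda>0$ on $K$.

Fix $0<\gamma<1$, and let $z$ minimize $\Lambda/\rho^\gamma$ on $K$. Suppose that $\rho(z)>\theta\rho(x)$. Then $z$ is a local maximum on $\Delta$ of $\Phi+\beta\log\rho$, where

$$\Phi=-\ell\log\Lambda,\qquad\beta=\gamma\ell,$$

and $\ell$ is the positive constant $\Lambda(z)/Q(z)$. The gradient of $\Phi$ at $z$ has components $h_i=b_i/\sqrt{z_iQ(z)}$. They satisfy

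$$\sum_iz_ih_i=1,\qquad\sum_iz_ih_i^2=\frac1{Q(z)}=1+\ell>1+\beta,$$

contrary to Lemma 1.

Therefore $\rho(z)=\theta\rho(x)$, and comparison with $x$ gives $\Lambda(z)\le\theta^\gamma\Lambda(x)$. Thus $\min_K\Lambda\le\theta^\gamma\Lambda(x)$ for every $\gamma\in(0,1)$. Let $\gamma\to1$. ∎

The next theorem says how much lost output can always be recovered by giving up a fraction $1-\theta$ of the equity ratio.

**Theorem 3** *Let $1/2<p<1$. For every positive $x\in\Delta$ and every $0<\theta<1$, there is a $z\in\Delta$ with $\rho(z)\ge\theta\rho(x)$ and*

$$U(z)^r\ge U(x)^r+(1-\theta)^k\big(U_*^r-U(x)^r\big). \tag{10}$$

*Proof.* Put $\tau=1-\theta$, and consider the auxiliary problem

$$G=\max\Big\{\sum_ic_i|\xi_i|^{2p}\;:\;\xi\in\mathbb R^n,\ \ \|\xi\|^2-\theta(\xi\cdot\sqrt x)^2\le\tau\Big\}.$$

We will find a $z$ with $\rho(z)\ge\theta\rho(x)$ and $U(z)\ge G$, and then bound $G$ from below.

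The feasible set is an ellipsoid, because $\|\sqrt x\|=1$. Taking absolute values preserves feasibility, so there is a maximizer $\xi\ge0$. It lies on the boundary, and $B=\xi\cdot\sqrt x>0$. The objective is continuously differentiable because $2p>1$.

Define $b_i=c_i\xi_i^{2p-1}/G\ge0$, so that $b\cdot\xi=1$. The Lagrange condition makes $b$ proportional to $\xi-\theta B\sqrt x$. Taking the inner product with $\xi$ identifies the factor:

$$\tau b=\xi-\theta B\sqrt x. \tag{11}$$

In particular, every $\xi_i$ is positive. The inner products of (11) with $\sqrt x$ and with $b$ give $b\cdot\sqrt x=B$ and $\tau\|b\|^2=1-\theta B^2$. Lemma 3 therefore supplies a $z$ with $\rho(z)\ge\theta\rho(x)$ and $b\cdot\sqrt z\ge1$. By Hölder's inequality,

$$1\le b\cdot\sqrt z=\frac1G\sum_i\big(c_i\xi_i^{2p}\big)^{1-\frac1{2p}}\big(c_iz_i^p\big)^{\frac1{2p}}\le\left(\frac{U(z)}G\right)^{\frac1{2p}}.$$

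Hence $U(z)\ge G$.

To bound $G$, put $w_i=b_i\xi_i$ and $t_i=\tau b_i/\xi_i$. By (11), $1-t_i=\theta B\sqrt{x_i}/\xi_i$. Thus $0\le t_i<1$, and

$$\sum_iw_i=1,\qquad\sum_i\frac{x_i}{1-t_i}=\frac1\theta=\frac1{1-\tau}. \tag{12}$$

The definitions give $c_i=G(t_i/\tau)\xi_i^{2/r}$ and $w_i=t_i\xi_i^2/\tau$. Therefore

$$\tau^kc_i^r=G^rw_it_i^k,\qquad\text{and so}\qquad G^r-\tau^kU_*^r=G^r\sum_iw_i(1-t_i^k). \tag{13}$$

Let $f(t)=t(1-t^k)^{-1/k}$ on $[0,1)$. We claim that $f$ is concave as a function of $1/(1-t)$. Its derivative with respect to that variable is $(1-t)^2(1-t^k)^{-1-1/k}$, whose logarithmic derivative in $t$ is

$$-\frac2{1-t}+\frac{(k+1)t^{k-1}}{1-t^k}\le\frac{-2+(k+1)/k}{1-t}\le0.$$

Here we used $k>1$ and its consequence $1-t^k\ge kt^{k-1}(1-t)$. This proves the claim. By Jensen's inequality and (12), $\sum_ix_if(t_i)\le f(\tau)$.

The first equation in (13) allows us to write

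$$\tau^pU(x)=\sum_i\big[G^rw_i(1-t_i^k)\big]^{1/r}\big[x_if(t_i)\big]^p.$$

Apply Hölder's inequality, raise to the power $r$, and use the second equation in (13). This yields

$$\tau^kU(x)^r\le\big(G^r-\tau^kU_*^r\big)f(\tau)^k=\big(G^r-\tau^kU_*^r\big)\frac{\tau^k}{1-\tau^k}.$$

Hence $G^r\ge(1-\tau^k)U(x)^r+\tau^kU_*^r$, which proves (10). ∎

**Corollary 2** *If $1/2<p<1$, every maximin distribution has efficiency at least $(a_p/(1+a_p))^{1-p}$.*

*Proof.* If $x$ is maximin, the distribution $z$ of Theorem 3 must satisfy $\theta U(z)\le U(x)$. Then (10) gives

$$(1-\theta^r)\,U(x)^r\ge\theta^r(1-\theta)^k\big(U_*^r-U(x)^r\big).$$

Since this holds for every $\theta\in(0,1)$, we have $U(x)^r\ge a_p(U_*^r-U(x)^r)$, as required. ∎

## 7 A Worst-Case Society

Corollary 2 is sharp for a sequence of societies with three classes. There is one highly productive recipient, the *star*. There are many *specialists*, who nonetheless form a small fraction of the population. Everyone else is unproductive. Utility is nearly linear at the scale of a specialist's allotment but far from linear at the scale of the star's.

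**Theorem 4** *If $1/2<p<1$, then $E(p)=(a_p/(1+a_p))^{1-p}$. The infimum is unchanged if only utility functions $\alpha^q$ with $0<q<1$ are allowed.*

*Proof.* Fix $A>a_p$. For each integer $j\ge3$ let

$$q=1-\frac1j,\qquad N=2^{j^2},\qquad n=jN,\qquad v(\alpha)=\alpha^q.$$

The star has $c_i^r=A$. Each of $N$ specialists has $c_i^r=1/N$, and the remaining $n_0=n-N-1$ recipients have $c_i=0$. Thus $U_*^r=A+1$. We show that $U^r\to A$ along any sequence of maximin distributions as $j\to\infty$.

First consider giving the star $jn$ times as much as each other recipient. The star's allotment is then at least $j/(j+1)$, while

$$\frac1\rho=\frac{n-1+(jn)^q}n\le1+jn^{-1/j}\le1+j2^{-j}.$$

It follows that

$$\liminf_{j\to\infty}\ \max_\Delta\,(\rho U)^r\ge A. \tag{14}$$

Now take any positive distribution $x$, with equity ratio $\rho$ and smallest allotment $m$. Put $t_i=x_i/m$, so that $\sum_it_i^q=n/\rho$. Let $\kappa=j^{2/j}$, and call a specialist *rich* if $t_i>j^2$. There are at most $n/(\rho j^{2q})$ rich specialists, so their values $c_i^r$ sum to at most $\kappa/(j\rho)$.

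Every other specialist has $t_i\le\kappa t_i^q$. The unproductive recipients contribute at least $n_0$ to $\sum_it_i^q$. Hence the total allotment $Z$ of the specialists who are not rich satisfies $Z\le\kappa m(n/\rho-n_0)$. Put $Y=Z+n_0m$. Since $\kappa\ge1$,

$$\frac ZY\le\frac{\kappa(n/\rho-n_0)}{\kappa(n/\rho-n_0)+n_0}\le\kappa\Big(1-\rho\,\frac{n_0}n\Big).$$

The star and the rich specialists together receive at most $1-Y$. Applying (2) to them, and separately to the other specialists, gives

$$U(x)\le\Big(A+\frac\kappa{j\rho}\Big)^{1/r}(1-Y)^p+\Big(\frac ZY\Big)^pY^p.$$

One more application of Hölder's inequality yields

$$U(x)^r\le A+\frac\kappa{j\rho}+\kappa^k\Big(1-\rho\,\frac{n_0}n\Big)^k. \tag{15}$$

Choose a maximin distribution for each $j$, and let $(\theta,W)$ be any limit point of the bounded sequence of pairs $(\rho,U^r)$. By (14), $\theta^rW\ge A$, so $\theta>0$. Since $\kappa\to1$ and $n_0/n\to1$, (15) gives $W\le A+(1-\theta)^k$. Combining the two,

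$$A(1-\theta^r)\le\theta^r(1-\theta)^k.$$

If $\theta<1$, this contradicts $A>a_p$. Thus $\theta=1$ and $W=A$.

The efficiency therefore converges to $(A/(1+A))^{1/r}$. Let $A$ decrease to $a_p$ and apply Corollary 2. ∎

The proof shows that the specialists' output tends to zero, so the Rawlsian distribution invests almost everything in the star. The specialists could produce more, but funding them would give them a substantial claim on the pool. The star's claim is negligible because utility is concave. In these societies the loss comes from an extreme concentration of resources, whereas in Lemma 2 it came from equality.

**Corollary 3** *For $1/2<p<1$ we have $E(p)<(p/(1+p))^p$. Moreover $E(p)\to1/4$ as $p\uparrow1$, so the constant in Theorem 1 is the best possible.*

*Proof.* Since $k>1$, the expression defining $a_p$ tends to zero at both endpoints. Its supremum is thus attained at some $\theta\in(0,1)$. Put $\tau=1-\theta$ and $s=p/(1+p)$.

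The function $t^{1/p}(1-t+ts)$ has derivative $t^{1/p-1}(1-t)/p\ge0$ on $[0,1]$ and equals $s$ at $t=1$. Hence $\theta^r(\tau+\theta s)^k\le s^k$.

The numbers $\tau+\theta s$ and $\tau s$ have the same sum as $\tau$ and $s$ but lie farther apart. Strict convexity therefore gives $(\tau+\theta s)^k>s^k+\tau^k(1-s^k)$. Together these inequalities imply $a_p<s^k/(1-s^k)$, that is, $E(p)<s^p$.

For the limit, use Theorem 1 and the inequality $1-t^r\ge1-t$:

$$\frac14\le E(p)\le a_p^{1/r}\le\max_{0\le t\le1}t(1-t)^{2p-1}.$$

The last expression tends to $1/4$. ∎

## 8 Linear and Convex Functions

The societies of Section 7 need curvature in both productivity and utility. The guarantee improves if either function is exactly linear.

**Theorem 5** *If $v$ is linear and $0<p\le1$, the infimum of Rawlsian efficiency over all $n$ and $c$ is $(p/(1+p))^p$. If $p=1$, the infimum over all concave $v$ is the same, so $E(1)=1/2$.*

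*Proof.* Lemma 2 with $q=1$ supplies the examples. For the lower bounds, let $x$ be maximin and let $h$ be the gradient of $(1/p)\log U$ at $x$. Consider $z=(1-t)x+te^i$ for $0<t<1$. If $V(z)\le V(x)$, then $\rho(z)\ge(1-t)\rho(x)$, and letting $t\to0$ gives $h_i\le1+1/p$.

When $v$ is linear this holds for every $i$. For $p<1$, (3) then gives $(U_*/U(x))^r\le(1+1/p)^k$, as required.

Now let $p=1$ and let $v$ be any concave utility function. Some recipient $i$ has both the largest allotment and the largest coefficient. Otherwise an exchange of allotments would increase $U$ without changing $\rho$. If $g_l$ is the left derivative of $v$ at $x_l$, then for this $i$,

$$V(z)-V(x)\le t\Big(g_i-\sum_lx_lg_l\Big)\le0.$$

Hence $U_*/U(x)=h_i\le2$. ∎

This completes the proof of (1). Finally, the assumption that $v$ is concave cannot be dropped.

**Theorem 6** *Let $0<p\le1$ and $v(\alpha)=\alpha^q$ with $q>1$, and put $\delta=n^{-(1-1/q)}$. The infimum of Rawlsian efficiency over societies of $n$ recipients lies between $2^{-p-q}\delta^p$ and $2^{p(p+q)/(q-p)}\delta^p$.*

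*Proof.* Let $x^*$ be utilitarian, and let $z\in\Delta$ be proportional to the vector with components $t_i=1+n^{1/q}x_i^*$. Since $\sum_it_i\le2n$, we have $z\ge(\delta/2)x^*$. Minkowski's inequality gives $\sum_it_i^q\le2^qn$, so $\rho(z)\ge2^{-q}$. Every maximin $x$ therefore satisfies

$$U(x)\ge\rho(x)U(x)\ge2^{-p-q}\delta^pU_*. \tag{16}$$

For the upper bound take $c=(0,\dots,0,1)$, so that $U_*=1$ and $U(x)=x_n^p$. The smallest allotment is at most $1/n$, which implies $\rho(x)\le(\delta/x_n)^q$. By (16), $(x_n/\delta)^{q-p}\le2^{p+q}$. This gives the stated bound on $x_n^p$. ∎

## 9 Conclusion

We have measured the cost of the difference principle in Hooker's model. When productivity and utility are concave in the sense of Section 3, a Rawlsian distribution retains at least a quarter of the maximum total utility, however large and diverse the population. Complete equality offers no such guarantee. The constant cannot be improved, even for power functions, and there is no positive constant when utility is a strictly convex power.

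For power productivity, formula (1) gives the exact worst case, and our extremal examples change character at $p=1/2$. When returns decrease rapidly, the largest loss is approached by an egalitarian society with a productive and an unproductive class. When they decrease slowly, a larger loss is possible than such a society produces under linear utility. The least advantaged may then prefer to fund a single star rather than a class of specialists who would produce more but also claim more.

We have not determined the exact worst case for a fixed pair $(p,q)$ with $1/2<p<1$ and $q<1$, nor for a fixed number of recipients. The latter question has practical interest, because the societies of Section 7 are very large and a small organization may enjoy a better guarantee.
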